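# Explaining Linear Classifiers with Polynomial Delay and No Search Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques-Silva et al. [10] proved that a smallest PI-explanation of a Naive Bayes or other linear classifier can be found in log-linear time, and that all PI-explanations can be listed with log-linear delay. Their enumeration proof analyzes a pruned depth-first search. This paper replaces that analysis with a formula for the next explanation. Write an explanation as a binary word over the sorted features, and let $u$ be the part before its last occurrence of $01$. The lexicographically next explanation is then the first sufficient word that begins with $u1$. The formula has a proof of a few lines, and one pass over the features evaluates it.

## 1 Introduction

Some methods for explaining Machine Learning (ML) predictions are heuristic, while others come with a logical guarantee. PI-explanations [13], also called abductive explanations [6], are of the second kind. They are the subset-minimal sets of features whose values force the prediction.

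For Naive Bayes Classifiers (NBCs), the algorithms of [13] take exponential time and space in the worst case. Marques-Silva, Gerspacher, Cooper, Ignatiev and Narodytska [10] obtained log-linear time for one smallest explanation and log-linear delay for all explanations, in the wider class of extended linear classifiers (XLCs). The underlying problem is to list the minimal sets whose weight exceeds a threshold, and it was studied earlier for knapsack constraints [8], weighted voting games [11] and threshold functions [2, Ch. 9]. The simplest proof we know of is essentially the one in [10]. It branches on the features in sorted order, identifies the leaves with the explanations, prunes the dead ends, and bounds the time between leaves.

The proof given here lists the explanations in the opposite order, which has two benefits. First, the position where an explanation first differs from the next can be read from the explanation itself, without consulting the weights. Second, one greedy pass supplies all the remaining positions, so the delay bound is immediate.

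The ingredients are classical. Skipping the block of supersets that follows a binary word is due to Lawler and Bell [7], and Peled and Simeone [12] use lexicographic skips to dualize regular functions. Changing one position and refilling greedily is the basic move of the knapsack algorithms of [4,5]. The greedy pass is also the usual deletion procedure for explanations [6]. Testing minimality on the lightest element alone is standard [9,10]. The contribution is to combine these into an exact successor formula with a direct proof. No result from these works is assumed.

Section 2 fixes notation. Section 3 states the results and gives the algorithm, and Section 4 compares the argument with the search-based one. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

**Explanations.** A classifier $\tau$ maps each vector $\mathbf e=(e_1,\dots,e_n)$ of feature values to a class, $\oplus$ or $\ominus$. Each feature ranges independently over a real interval $[\lambda_i,\mu_i]$ or a finite set $\{1,\dots,d_i\}$. Fix an instance $\mathbf a$. A set $\mathcal P\subseteq\{1,\dots,n\}$ is *sufficient* if $\tau(\mathbf e)=\tau(\mathbf a)$ whenever $\mathbf e$ agrees with $\mathbf a$ on $\mathcal P$. A *PI-explanation* is a subset-minimal sufficient set.

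**Words.** We identify $\mathcal P$ with the word $p\in\{0,1\}^n$ that has $p_i=1$ exactly when $i\in\mathcal P$. The terms *first*, *next* and *last*, applied to words, refer to lexicographic order with $0<1$. To *clear* a bit is to change it from $1$ to $0$. A proper subset of a word always precedes it.

**Delay.** The delay of an enumeration bounds the time before the first output, between consecutive outputs, and after the last. As in [10], arithmetic operations and comparisons count as single steps.

**Running example.** Take five $0/1$ features, and predict $\oplus$ exactly when
$$5e_1+4e_2+3e_3+2e_4+e_5-7>0.$$
We explain the prediction $\oplus$ at $\mathbf a=(1,1,1,1,1)$.

## 3 Explaining Extended Linear Classifiers

We recall the reduction of [10] from sufficiency to one inequality, and then use it to find one explanation and all of them.

### 3.1 Extended Linear Classifiers

An XLC has a score
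$$\nu(\mathbf e)=w_0+\sum_{i=1}^n f_i(e_i),$$
where $f_i(x)=w_ix$ for a real-valued feature and $f_i$ is a table for a categorical one. It predicts $\oplus$ if $\nu(\mathbf e)>0$, and $\ominus$ otherwise.

A linear classifier is an XLC with no categorical features. An NBC is an XLC with $w_0=\log\Pr(\oplus)-\log\Pr(\ominus)$ and $f_i(x)=\log\Pr(e_i{=}x\mid\oplus)-\log\Pr(e_i{=}x\mid\ominus)$. Following [10], a large negative constant stands in for $\log 0$.

**Reducing sufficiency to one inequality.** Suppose that $\tau(\mathbf a)=\oplus$, and put
$$\Gamma=\nu(\mathbf a),\qquad \delta_i=f_i(a_i)-\min f_i\ \ge 0,\qquad \mathrm{cost}(p)=\sum_{i:\,p_i=0}\delta_i .$$
Each minimum is attained, at an endpoint or a table entry. The features outside $p$ vary independently, so the least score they can produce is $\Gamma-\mathrm{cost}(p)$. Hence
$$p\text{ is sufficient}\iff \mathrm{cost}(p)<\Gamma. \tag{1}$$
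The least score is the same if a real-valued literal $e_i=a_i$ is relaxed, as in [10], to $e_i\ge a_i$ when $w_i>0$ or to $e_i\le a_i$ when $w_i<0$.

If $\tau(\mathbf a)=\ominus$, apply the same definitions to $-\nu$. Then (1) holds with $\le$ in place of $<$.

For either class, $1^n$ is sufficient, and a word that costs no more than a sufficient word is sufficient. In particular, supersets of sufficient sets are sufficient. From now on the features are sorted so that
$$\delta_1\ge\delta_2\ge\dots\ge\delta_n. \tag{2}$$
The time bounds below are counted after the one linear scan of the input that computes $\Gamma$ and the $\delta_i$.

### 3.2 Explaining XLCs

**One smallest explanation.** The first result of [10] says that it is optimal to keep the features with the largest $\delta_i$. We include it for completeness, with the known direct proof (see [3], and also [1]).

**Proposition 1.** *Let $k\ge0$ be least such that $1^k0^{n-k}$ is sufficient. This word is a PI-explanation of minimum size, and it can be found in $O(n\log n)$ time.*

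**The next explanation.** Let $z$ be a word of length at most $n$ such that $z1\cdots1$ is sufficient. Define
$$\mathrm{First}(z)=\text{the first sufficient word that begins with } z .$$
We write $\varepsilon$ for the empty word. The following proposition describes the whole list of explanations.

**Proposition 2.** *The first PI-explanation is $\mathrm{First}(\varepsilon)$. A PI-explanation $p$ in which $01$ does not occur is the last one. Otherwise, if $u$ is the part of $p$ before its last $01$, the next PI-explanation is $\mathrm{First}(u1)$.*

**Listing all explanations.** Algorithm 1 applies this rule repeatedly.

```
Function First(z)
    q ← z1…1
    for i ← |z|+1 to n do
        clear q_i if the resulting word is sufficient
    return q

Function ListExplanations
    p ← First(ε); report p
    while 01 occurs in p do
        u ← the part of p before its last 01
        p ← First(u1); report p
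```
*Algorithm 1: Listing all PI-explanations.*

*Example 1.* In the running example, $\delta=(5,4,3,2,1)$ and $\Gamma=8$. The algorithm reports the following words, where the argument of First is underlined:
$$01101,\qquad \underline{0111}0,\qquad \underline{1}0011,\qquad \underline{101}00,\qquad \underline{11}000 .$$

The main theorem of [10] follows, for both classes and any mixture of real-valued and categorical features.

**Proposition 3.** *Algorithm 1 reports every PI-explanation of an XLC prediction exactly once. After the $O(n\log n)$ sort, it has $O(n)$ delay and uses $O(n)$ space. In particular, the delay is log-linear.*

The last output is the word of Proposition 1, since $01$ does not occur in that word. To obtain a smallest explanation first, as in [10], report it at the start and omit it at the end.

## 4 Comparison with the Search-Based Proof

**What is shared.** Both proofs use the reduction (1), the order (2), and the fact that the last $1$ of a word is the cheapest to clear. The test inside First is equivalent to the pruning inequality of [10].

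**What is removed.** The search of [10] meets the explanations in decreasing order. To move on, it must drop a feature, and this may leave no sufficient completion. In Example 1, going down from $10011$ fails at positions 5 and 4 before succeeding at position 1. The proof therefore sets up a tree with a leaf rule and a pruning rule. It shows that the leaves are exactly the explanations, that pruning loses none of them, and that every surviving node has a leaf below it. Finally, it invokes the delay bound for depth-first search without dead ends.

In increasing order, the step begins by adding features, and this cannot fail: $u1\cdots1$ contains the explanation just reported. The tree, the leaf rule, the dead-end argument and the traversal bound are then unnecessary. What remains is a comparison of two words and the running time of one loop.

## 5 Conclusions

The PI-explanations of a linear classifier obey an explicit successor rule, and the log-linear delay theorem of [10] follows directly from it. Correctness uses only that sufficiency is preserved by adding a $1$ and by moving a $1$ to an earlier position. Algorithm 1 therefore applies to any classifier whose sufficient sets have these two properties, that is, form a regular function in the sense of [2,12]. It makes at most $n$ sufficiency tests per explanation.

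## A Appendix: Proofs

**Proposition 1.** *Let $k\ge0$ be least such that $1^k0^{n-k}$ is sufficient. This word is a PI-explanation of minimum size, and it can be found in $O(n\log n)$ time.*

*Proof.* By (2), $1^m0^{n-m}$ has the least cost among words with $m$ ones. So no word with fewer than $k$ ones is sufficient. A sort and one scan find $k$. ∎

**Proposition 2.** *The first PI-explanation is $\mathrm{First}(\varepsilon)$. A PI-explanation $p$ in which $01$ does not occur is the last one. Otherwise, if $u$ is the part of $p$ before its last $01$, the next PI-explanation is $\mathrm{First}(u1)$.*

*Proof.* The first sufficient word is minimal because its proper subsets precede it. If $01$ does not occur in $p$, then $p=1^r0^t$ with $r,t\ge0$, and every later word properly contains $p$.

Otherwise $p=u\,0\,1^r0^t$ with $r\ge1$ and $t\ge0$. The word $u1\cdots1$ contains $p$ and so is sufficient. Thus $q=\mathrm{First}(u1)$ exists, and it comes after $p$.

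*No explanation lies strictly between $p$ and $q$.* A word between them begins with $u01^r$ or with $u1$. In the first case it properly contains $p$. In the second it is insufficient, by the choice of $q$.

*The word $q$ is minimal.* Clear its last $1$. The result either begins with $u1$ and precedes $q$, or is $u0\cdots0$, a proper subset of $p$. Either way it is insufficient. By (2), clearing any other $1$ of $q$ instead costs at least as much. Hence no proper subset of $q$ is sufficient. ∎

**Proposition 3.** *Algorithm 1 reports every PI-explanation of an XLC prediction exactly once. After the $O(n\log n)$ sort, it has $O(n)$ delay and uses $O(n)$ space. In particular, the delay is log-linear.*

*Proof.* The function First returns a sufficient word $q$ beginning with $z$. Any earlier word beginning with $z$ first differs from $q$ at a bit that the loop declined to clear. It is therefore a subset of the insufficient word tested at that step. So $q=\mathrm{First}(z)$, and by Proposition 2 the algorithm reports exactly the PI-explanations, in increasing order.

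Keeping $\mathrm{cost}(q)$ as a running sum makes each test (1) take $O(1)$ time. Each output needs at most one scan for $01$ and one call of First, and stopping needs one more scan. These take $O(n)$ time and space. ∎
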